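# Adaptive Experimentation with Noncompliance below the Root-$T$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment can only be encouraged, Oprescu, Cho and Kallus show that a Neyman-type allocation of the instrument is optimal for the average treatment effect (ATE), provided the compliance score and the conditional effect can be learned quickly enough. We ask how to assign the instrument when these functions are too rough for any root-$T$ estimator to exist. We work in dyadic Hölder classes, with finitely many outcome values, a known covariate law, and compliance smoother than the effect. We determine the exact asymptotic width of the shortest equal-tailed confidence interval over all adaptive designs, and give a design that attains it.

The best fixed policy is D-optimal rather than Neyman. Moreover, responding to the data of a unit's close neighbor generically beats every design that ignores responses, including oracle designs that know the variances and all covariates in advance. With rare one-sided compliance, the limiting optimal rule is to encourage a unit unless its neighbor took the treatment. The oracle Neyman allocation then needs $\sqrt2$ times as many units.

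## 1 Introduction

In adaptive experiments for the ATE, feedback serves to learn the variances that determine the Neyman allocation. An experimenter who already knew them would have no reason to adapt [3, 5]. Oprescu, Cho and Kallus [1] bring this approach to encouragement designs. Their estimator, AMRIV, learns the allocation

$$
\pi^*(x)=\frac{\sigma(1,x)}{\sigma(0,x)+\sigma(1,x)},\qquad \sigma^2(z,x)=\operatorname{Var}\big(Y-A\delta(X)\mid Z=z,X=x\big),
$$

where $\delta$ is the conditional effect.

Their guarantee has a condition with no counterpart under direct assignment: the errors in $\delta$ and in the compliance score $\delta^A$ must have product $o_p(T^{-1/2})$. The reason is that **randomization fixes the law of the instrument but leaves compliance unknown**. When $\delta$ and $\delta^A$ are rough, the root-$T$ rate is unattainable, and the variance that $\pi^*$ minimizes is a negligible part of the error. *What should the experimenter optimize then?*

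We show that the scarce resource becomes pairs of units with nearly identical covariates. Each pair supplies a product of two residuals. Once the first unit has responded, one factor is known, and this changes the best arm for the second unit. Our contributions are as follows.

- We prove a **second-order efficiency bound**, with its exact constant, for fixed, response-blind and fully adaptive designs (Theorem 1).
- We identify the **optimal assignment**. Under a mild support condition there is a dichotomy. Either the covariance matrices of $(Y,A)$ in the two arms are proportional and $\pi^*$ remains optimal, or feedback strictly beats every response-blind design (Theorem 2).
- We solve the case of **rare one-sided compliance** in closed form (Corollary 1).
- We construct a **sequential design and estimator attaining the bound** (Theorem 3).

## 2 Related Work

**Adaptive Design for the ATE.** Adaptive Neyman allocation is developed in [3, 4]. It is extended to instruments in [1], using the identification result of [2]. Chandak et al. [7] adapt instruments to reduce prediction error. Armstrong [5] proves that, at the root-$T$ scale, no use of covariates or past outcomes improves on the best fixed propensity. Li and Simchi-Levi [6] characterize root-$T$ efficiency through the average propensity. We show that neither description survives below that scale.

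**Functionals at Low Smoothness.** Our rate is the known one for integral functionals [8, 9] and for means with missing data [10–12]. We borrow the random-sign priors of [8, 11] and the higher-order corrections of [9, 10, 12]. Those papers treat i.i.d. samples and determine rates. Rates cannot rank designs here, because a fair-coin experiment simulates any sequential policy by rejection sampling with about twice as many units.

**Sharp Constants.** Exact constants are known in Gaussian models for quadratic estimators [13] and for signal detection [14]. Our bias–variance program is the modulus of continuity of [15, 16]. To our knowledge, the dependence of the second-order bound on the design, and the resulting value of feedback, have not been studied.

## 3 Background and Setup

Units are i.i.d. In round $t\le T$, the experimenter sees $X_t$, assigns $Z_t\in\{0,1\}$, and records the treatment $A_t\in\{0,1\}$ and outcome $Y_t$. The triple $W=(Z,A,Y)$ lies in a known finite set $\mathcal W=\mathcal W_0\cup\mathcal W_1$, split by arm. For $w=(z,a,y)$ and $\nu\in\mathbb R^{\mathcal W}$, write

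$$
p_x(w)=P(A=a,Y=y\mid Z=z,X=x),\quad \nu^A=\sum_w(2z-1)a\,\nu(w),\quad \nu^Y=\sum_w(2z-1)y\,\nu(w).
$$

Set $\delta^A(x)=p_x^A$, $\delta^Y(x)=p_x^Y$ and $\delta=\delta^Y/\delta^A$. The target is $\tau=\mathbb E[\delta(X)]$. It equals the ATE under the instrument and unconfounded-compliance assumptions of [1, 2].

We take $X$ uniform on $[0,1)$. Let $\Pi_l$ average over dyadic intervals of length $2^{-l}$ (level $l$), and let $D_l=\Pi_{l+1}-\Pi_l$. The Haar function $\psi_I$ equals $+1$ and $-1$ on the two halves of $I$, and $0$ elsewhere. As with first-order efficiency, the analysis is local.

**Assumption 1 (Reference Law).** The law $p^\circ_x$ is positive on $\mathcal W$ and constant on the intervals of some fixed level $l_\circ$, called *strata*. Its compliance score $c(x)$ is positive. Its matrices $\Sigma_z=\operatorname{Cov}((Y,A)\mid Z=z,X=x)$ satisfy $\Sigma_1\succ0$ and $\Sigma_0\ne0$.

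**Assumption 2 (Rough Nuisances).** Fix $L_A,L_\delta>0$ and $0<\beta<\alpha$ with $\gamma:=\alpha+\beta<1/2$. The true law belongs to the set $\mathcal P_T$ defined by

$$
\sup_{x,w}|p_x(w)-p_x^\circ(w)|\le\frac1{\log T},\qquad \|D_l\delta^A\|_\infty\le L_A2^{-l\alpha},\quad \|D_l\delta\|_\infty\le L_\delta2^{-l\beta}\quad(l\ge l_\circ).
$$

No other feature of the law needs to be smooth. Uniform covariates on $[0,1]^d$ reduce to this setting by interleaving binary digits, which turns a Hölder exponent $s\le1$ into $s/d$. A Lipschitz compliance score and a slightly rougher effect already give $\gamma<1/2$ when $d\ge4$.

**Remark 1 (Causal compatibility).** Suppose $p^\circ(1,1,y)\ge p^\circ(0,1,y)$ and $p^\circ(0,0,y)\ge p^\circ(1,0,y)$, strictly whenever the right side is positive. For large $T$, these *instrumental inequalities* hold throughout $\mathcal P_T$. Use the right sides as the sub-laws of always-takers and never-takers. Use the differences as the compliers' sub-laws of $Y(1)$ and $Y(0)$, coupled independently. Give each noncomplier an independent effect with the compliers' effect distribution. Every law in $\mathcal P_T$ then arises from a model satisfying the identification assumptions of [1].

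**Designs.** We compare three classes $\mathfrak D$. Each may use $p^\circ$ and a random seed.

- *Fixed* ($\pi$): independent $Z_t\sim\operatorname{Bern}(\pi(X_t))$, for a given $\pi\in(0,1)$ constant on strata.
- *Response-blind* ($\mathrm{bl}$): assignments depend arbitrarily on $X_1,\dots,X_T$. This includes matching and rerandomization.
- *Adaptive* ($\mathrm{ad}$): $Z_t$ may also depend on $W_1,\dots,W_{t-1}$.

**Criterion.** Fix a critical value $z_*>0$, such as $1.96$. We seek the smallest $\Delta$ for which

$$
\operatorname{Err}_T(\Delta):=\sup_{P\in\mathcal P_T}\max\{P(\hat\tau-\tau>\Delta),\ P(\hat\tau-\tau<-\Delta)\}
$$

is asymptotically at most $\Phi(-z_*)$. Then $\hat\tau\pm\Delta$ is an equal-tailed confidence interval.

**Notation.** Put $\rho=T^{-2\gamma/(1+2\gamma)}$ and $l_*=\lceil \frac{2}{1+2\gamma}\log_2T\rceil$, so that $2^{-l_*\gamma}\asymp2^{l_*/2}/T\asymp\rho$. For an integer $m$, let $l_0=l_*-m$, $\Lambda=\{l_0,\dots,l_*+m-1\}$ and $K=2^{l_0}$. The $K$ intervals of level $l_0$ are called *cells*. Since $T\ll K\ll T^2$, most units are alone in their cell, but the number of pairs diverges.

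## 4 Second-Order Bounds and Optimal Instrument Assignment

Fix a stratum and write $p=p_x^\circ$. A *pair design* is

$$
q(w,z')=\Pr(Z=z)\Pr(Z'=z'\mid W=w),
$$

where $z$ is the arm of $w$. We also write $q(w,w')$ for $q(w,z')$. Let $\mathcal Q_{\rm ad}$ contain all pair designs, and let $\mathcal Q_{\rm bl}$ contain those depending only on $(z,z')$. Let $\mathcal Q_\pi$ contain only the design with two independent $\pi$-coins. All three sets are compact and convex.

Let $\mathcal N\subset\mathbb R^{\mathcal W}$ consist of the vectors that sum to zero in each arm. Write $g(\nu,\nu')=\sum g(w,w')\nu(w)\nu'(w')$, and define

$$
\mathcal G=\big\{g:\ \text{for some }\eta\in\mathbb R,\quad g(\nu,\nu)=\nu^Y\nu^A+\eta(\nu^A)^2\ \text{ for all }\nu\in\mathcal N\big\}.
$$

These kernels measure how $\delta^Y$ and $\delta^A$ fluctuate together. The $\eta$ term causes negligible bias because $\delta^A$ is the smoother function. The **pair variance** of a class is

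$$
V_{\mathfrak D}=\inf_{0<q\in\mathcal Q_{\mathfrak D}}V(q),\qquad V(q)=2\min_{g\in\mathcal G}\sum_{w,w'}p(w)p(w')\frac{g(w,w')^2}{q(w,w')}.\tag{1}
$$

This is a finite-dimensional convex program. For a positive function $V$ of the stratum, set

$$
b_l=\frac{L_AL_\delta2^{-l\gamma}}{c},\qquad s_l^2=\frac{2^lV}{c^4T^2},
$$

$$
\Delta_T(V)=\max\Big\{\sum_{l\ge l_\circ}\int\theta_l:\ 0\le\theta_l\le b_l,\ \ \sum_{l\ge l_\circ}\int\frac{\theta_l^2}{s_l^2}\le z_*^2\Big\}.\tag{2}
$$

Integrals are over $x\in[0,1)$, and each $\theta_l$ is constant on strata. Lemma 2 solves (2) and shows that $\Delta_T\asymp\rho\gg T^{-1/2}$.

**Theorem 1 (Second-Order Efficiency Bound).** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$, every sequence of designs in $\mathfrak D$ and every sequence of estimators,*

$$
\liminf_{T\to\infty}\operatorname{Err}_T\big((1-\varepsilon)\Delta_T(V_{\mathfrak D})\big)>\Phi(-z_*).
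$$

Theorem 3 attains this bound, so the design problem is exactly (1). To solve it, put

$$
M_\eta=\begin{pmatrix}0&1/2\\1/2&\eta\end{pmatrix},\qquad n_{zz'}(\eta)=\sqrt{\operatorname{tr}(M_\eta\Sigma_zM_\eta\Sigma_{z'})}.
$$

**Theorem 2 (Optimal Instrument Assignment).** *Under Assumption 1, the following hold in each stratum.*

1. *Fixed policies have $V_\pi=\det\big(\Sigma_1/\pi+\Sigma_0/(1-\pi)\big)$.*
2. *Response-blind designs have $V_{\rm bl}=2\min_\eta\big(\sum_{z,z'}n_{zz'}(\eta)\big)^2$.*
3. *If $\Sigma_0$ is proportional to $\Sigma_1$, then $V_{\rm ad}=V_{\pi^*}$.*
4. *If it is not, and the support of $(Y,A)$ in arm 1 is not contained in two lines through its mean, then $V_{\rm ad}<V_{\rm bl}$.*

The proofs are in Appendices B and C. If $Y$ is binary and all four responses occur in arm 1, the support condition fails only when $Y$ and $A$ both have mean $1/2$ there.

**From Neyman Allocation to D-Optimality.** The policy $\pi^*$ minimizes the quadratic form of $\Sigma_1/\pi+\Sigma_0/(1-\pi)$ in the direction $(1,-\delta)$. The best fixed policy here minimizes its determinant, so it can be computed without knowing $\delta$.

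**One-Sided Noncompliance.** If $A=0$ whenever $Z=0$, then $\Sigma_0$ is singular and the proportional case never occurs. As compliance vanishes, $\pi^*$ tends to a fair coin, as illustrated in [1]. The second-order optimum is very different.

**Corollary 1 (Rare Compliance).** *Consider one-sided reference laws with a single stratum and uniformly bounded outcomes that satisfy the instrumental inequalities. Let $c\to0$ and $\operatorname{Var}(Y\mid Z=0)\to\sigma^2>0$. Then:*

| Design | $\lim V/(c\sigma^2)$ | $\lim\sqrt{V/V_{\rm ad}}$ |
|---|---|---|
| Oracle allocation $\pi^*\to1/2$ | $8$ | $1.414$ |
| Best fixed policy, $\pi\to2/3$ | $27/4$ | $1.299$ |
| Best response-blind design | $3+2\sqrt2$ | $1.207$ |
| Best adaptive design | $4$ | $1$ |

*The last value is approached by the following rule, with each decision reversed with small probability: encourage the first unit of a pair, and encourage the second unless the first took the treatment.*

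By Corollary 2 below, the last column is the relative sample size.

To understand the rule, note that a useful pair contains one treated unit and one untreated partner, and partners are needed from both arms. A treated unit can appear only after encouragement. The rule therefore spends a control assignment only when a treated unit is already in hand.

## 5 Adaptive Estimation of the Average Treatment Effect

Define the coarsened effects $\tau_l=\int\Pi_l\delta^Y/\Pi_l\delta^A$, which converge to $\tau$. A burn-in sample estimates $\tau_{l_0}$. Pairs then estimate the increments $\tau_{l+1}-\tau_l$ for $l\in\Lambda$.

### 5.1 Neighbor-Adaptive Instrument Assignment

**Algorithm 1** (with a large tuning integer $m$).

1. Assign the first $T_0=4\lfloor T/(4m)\rfloor$ units by a fair coin. In each stratum, compute the within-arm response frequencies $\hat p$ and set $\hat c=\hat p^A$.
2. In each stratum, solve (1) at $\hat p$ subject to $q\ge1/m$ and $|g|\le m$. Call the solution $(q,g)$ and its value $\hat V$.
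3. For the remaining $N=T-T_0$ units, assign the first arrival in each cell by the first stage of $q$. Assign the second by its second stage, given the first arrival's response. Use the burn-in coin for later arrivals.

This is a history-dependent policy in the sense of [1], and it does not use future covariates. For the response-blind class, set $\hat p=p^\circ$. For a fixed policy, also use $\pi$ as the burn-in coin.

### 5.2 The Pair Estimator

Form $\hat b_l,\hat s_l$ from $\hat c,\hat V$. Choose weights $\lambda_l\in[0,1]$, constant on strata, to minimize

$$
\sum_{l\in\Lambda}\int(1-\lambda_l)\hat b_l+z_*\Big(\sum_{l\in\Lambda}\int\lambda_l^2\hat s_l^2\Big)^{1/2}.\tag{3}
$$

Let $B_j$ indicate that cell $j$ receives at least two of the $N$ units. Its mean $P_2$ is known. If $(X,W)$ and $(X',W')$ are the first two, set

$$
F_j=-\frac{g(W,W')}{\hat c^2q(W,W')}\sum_{l\in\Lambda}\lambda_l2^{l-l_0}\sum_{I\text{ of level }l}\psi_I(X)\psi_I(X').
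$$

With $\tilde\tau$ the burn-in estimator (10) of $\tau_{l_0}$, our estimator is

$$
\hat\tau=\tilde\tau+\frac1{KP_2}\sum_{j:B_j=1}F_j.\tag{4}
$$

Undefined ratios occur with vanishing probability and may be set arbitrarily.

## 6 Theoretical Guarantees

**Theorem 3 (Attainment).** *Under Assumptions 1 and 2, for each class $\mathfrak D$, each $\varepsilon>0$ and every sufficiently large fixed $m$, Algorithm 1 and estimator (4) satisfy*

$$
\limsup_{T\to\infty}\operatorname{Err}_T\big((1+\varepsilon)\Delta_T(V_{\mathfrak D})\big)\le\Phi(-z_*).
$$

Thus $\Delta_T(V_{\mathfrak D})$ is the exact minimax half-width. The adaptive procedure reaches it without being given $p^\circ$.

**Corollary 2 (The Value of Feedback).** *If $V\ge V'$, with strict inequality in some stratum, then $\liminf_T\Delta_T(V)/\Delta_T(V')>1$. In particular, if part 4 of Theorem 2 applies in one stratum, feedback shortens the optimal interval by a factor bounded away from one. If $V=RV'$ for a constant $R$, the first class needs asymptotically $\sqrt R$ times as many units to reach the same width.*

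Only $O_p(T^2/K)=o_p(T)$ assignments depend on a neighbor. The gain therefore leaves no trace in the limiting average propensity.

## 7 Conclusion

Under noncompliance, the optimal design depends on the smoothness regime. At the root-$T$ scale, feedback is used to learn an allocation. In the rough regime studied here, feedback also determines which pairs of responses are observed together, and it remains valuable after the variances are known. The pair variance (1) measures this value exactly. Appendix E lists the limitations.

## Appendix A. Preliminaries

Throughout, $m$ is fixed as $T\to\infty$. Order symbols are uniform over $\mathcal P_T$ and may depend on $m$. Constants $C$ depend on neither $m$ nor $T$. We abbreviate $p(w)p(w')$ to $pp$.

For symmetric $H\in\mathcal N\otimes\mathcal N$, define $H^{YA}$ and $H^{AA}$ by applying the indicated functionals to its two arguments. Let

$$
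\mathcal H=\{H\in\mathcal N\otimes\mathcal N\text{ symmetric}:\ H^{YA}=1,\ H^{AA}=0\}.
$$

Since $\Sigma_1\succ0$, the map $\nu\mapsto(\nu^Y,\nu^A)$ sends $\mathcal N$ onto $\mathbb R^2$, so $\mathcal H$ is nonempty. With $h=H/pp$, put

$$
J(q,H)=\sum pp\,q\,h^2,\qquad J_H(w,z')=\sum_{w'\in\mathcal W_{z'}}p(w')h(w,w')^2,\qquad \mathcal I_{\mathfrak D}(H)=\max_{q\in\mathcal Q_{\mathfrak D}}J(q,H).
$$

Maximizing stage by stage gives

$$
\mathcal I_{\rm ad}(H)=\max_z\sum_{w\in\mathcal W_z}p(w)\max_{z'}J_H(w,z'),\qquad \mathcal I_{\rm bl}(H)=\max_{z,z'}\sum_{w\in\mathcal W_z}p(w)J_H(w,z').\tag{5}
$$

**Lemma 1 (Duality).** *For $q>0$, $V(q)=2/\min_{\mathcal H}J(q,\cdot)$. Moreover, $V_{\mathfrak D}=2/\min_{\mathcal H}\mathcal I_{\mathfrak D}$.*

*Proof.* The tensors $\nu\otimes\nu$ span the symmetric tensors, and $\mathcal H$ spans those with $H^{AA}=0$. Hence $g\in\mathcal G$ if and only if $\sum gH=1$ for all $H\in\mathcal H$. Cauchy–Schwarz then gives $1\le J(q,H)\sum pp\,g^2/q$.

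If $H$ minimizes $J(q,\cdot)$, its first-order condition says that $g=qh/J(q,H)$ lies in $\mathcal G$. This $g$ gives equality, proving the first claim.

The function $J$ is linear in $q$ and convex in $H$, and $\mathcal Q_{\mathfrak D}$ is compact. The minimax theorem gives $\max_q\inf_HJ=\inf_H\mathcal I_{\mathfrak D}$. Mixing with a positive element of $\mathcal Q_{\mathfrak D}$ shows that restricting to $q>0$ leaves the supremum unchanged. That element also makes $\mathcal I_{\mathfrak D}$ coercive, so its infimum is attained. ∎

**Lemma 2 (Width).** *For large $T$,*

$$
\Delta_T(V)=\min_{0\le\lambda_l\le1}\Big\{\sum_l\int(1-\lambda_l)b_l+z_*\Big(\sum_l\int\lambda_l^2s_l^2\Big)^{1/2}\Big\}\asymp\rho.\tag{6}
$$

*Every feasible $\theta$ in (2) satisfies $\sum_{l\notin\Lambda}\int\theta_l\le C2^{-m\gamma}\rho$.*

*Proof.* Splitting $\theta_l=(1-\lambda_l)\theta_l+\lambda_l\theta_l$ and applying Cauchy–Schwarz bounds (2) by the objective in (6). Equality holds at

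$$
\theta_l=\min(b_l,\mu s_l^2),\qquad \lambda_l=\theta_l/(\mu s_l^2),
$$

where $\mu$ makes the quadratic constraint bind. Such a $\mu$ exists for large $T$ because $\sum_l\int b_l^2/s_l^2\to\infty$.

Using only level $l_*$ in (2), and $\lambda_l=\mathbf 1\{l<l_*\}$ in (6), gives $\Delta_T\asymp\rho$. Levels above $\Lambda$ contribute at most $C2^{-m\gamma}\rho$ because $\theta_l\le b_l$. Levels below it contribute at most $C2^{-m/2}\rho$ by Cauchy–Schwarz. ∎

**Lemma 3 (Occupancy).** *Place $N\asymp T$ uniform points in the $K$ cells. Then $P_2\sim N^2/(2K^2)$, so $KP_2\asymp\rho^{-2}$. Uniformly over constants $|f_j|\le1$,*

$$
(KP_2)^{-1}\sum_jB_jf_j=K^{-1}\sum_jf_j+o_p(1).
$$

*There are $o_p(\rho^{-2})$ third or later arrivals. For some constant $n_0$, with probability tending to one no cell has more than $n_0$ points.*

*Proof.* Bound the probabilities above by a union bound, and below by requiring exactly two points. Since $N/K\to0$, this gives $P_2\sim N^2/(2K^2)$ and $\mathbb E[B_1B_2]\sim P_2^2$. The displayed average thus has variance at most $(KP_2)^{-1}+o(1)$.

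The expected number of triples is at most $N^3/K^2=o(\rho^{-2})$. Finally, $K/N$ grows polynomially, so $K(N/K)^{n_0+1}\to0$ for large $n_0$. ∎

The next lemma uses the augmentation device of [5, Corollary 3.1].

**Lemma 4 (Sequential Testing).** *Suppose $dQ_+/dQ_-=\prod_{t\le T}(1+d_t)$, where the $d_t$ are $Q_-$-martingale differences bounded by a deterministic $o(1)$. If $z_1>0$ and*

$$
S:=\sum_t\mathbb E_-[d_t^2\mid\mathcal F_{t-1}]\le4z_1^2+o_p(1)
$$

*under $Q_-$, then $\limsup\operatorname{TV}(Q_+,Q_-)\le2\Phi(z_1)-1$.*

*Proof.* Append $T$ conditionally independent signs, with mean zero under $Q_-$ and mean $\sqrt{(4z_1^2-S)_+/T}$ under $Q_+$. This cannot decrease total variation.

The increments remain uniformly small, and their conditional variances now sum to $4z_1^2+o_p(1)$. So do their squares. The martingale central limit theorem and a Taylor expansion show that the log likelihood ratio $L$ converges under $Q_-$ to a normal law with mean $-2z_1^2$ and variance $4z_1^2$. Hence $\operatorname{TV}=\mathbb E_-(1-e^L)_+\to2\Phi(z_1)-1$. ∎

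## Appendix B. Proof of Theorem 1

Take a maximizer of (2) for $V=V_{\mathfrak D}$, restrict it to $\Lambda$, and multiply it by $1-\varepsilon/3$. By Lemma 2, for large $m$ the resulting $\theta$ satisfies

$$
\Theta:=\sum_l\int\theta_l\ge(1-2\varepsilon/3)\Delta_T,\qquad \theta_l\le(1-\varepsilon/3)b_l,\qquad \sum_l\int\theta_l^2/s_l^2\le z_1^2,
$$

where $z_1=(1-\varepsilon/3)z_*$.

### B.1 Two priors

In each stratum, let $H$ minimize $\mathcal I_{\mathfrak D}$, so that $\mathcal I_{\mathfrak D}(H)=2/V$. Choose $e\in\mathcal N$ with $e^A=1$ and $e^Y=\delta^\circ$, the reference effect. Split $\mathcal N$ into the span of $e$ and the subspace $\{\nu^A=0\}$. Since $H^{AA}=0$,

$$
H=e\otimes f+f\otimes e+\sum_i\chi_i\,f_i\otimes f_i,\qquad f^A=f_i^A=0,\quad\chi_i\in\{\pm1\}.
$$

Also $f^Y=H^{YA}=1$.

Put $\varphi_l=L_A2^{-l\alpha}$ and $\vartheta_l=c^2\theta_l$. For $\omega=\pm1$, draw independent fair signs $\xi_I,\xi_{I,i}$ for all intervals $I$ with level $l\in\Lambda$. Define

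$$
p_x=p_x^\circ+\sum_I\psi_I(x)\zeta_I,\qquad \zeta_I=\xi_I\Big(\varphi_le+\omega\frac{\vartheta_l}{\varphi_l}f\Big)+\sum_i\xi_{I,i}\sqrt{\vartheta_l(1+\omega\chi_i)}\,f_i.\tag{7}
$$

Then $\mathbb E\zeta_I=0$, and $\mathbb E[\zeta_I\otimes\zeta_I]$ equals $\omega\vartheta_lH$ plus a term not depending on $\omega$. The $e$, $f$ and $f_i$ parts have sizes $O(2^{-l_*\alpha})$, $O(2^{-l_*\beta})$ and $O(\sqrt\rho)$ respectively. Because $\alpha>\beta$,

$$
2^{-l_*\alpha}\ll\sqrt\rho\ll2^{-l_*\beta}.
$$

### B.2 Membership and separation

Write $v=\delta^A-c$ and $u=\delta^Y-\delta^\circ\delta^A$. Their coefficients on $\psi_I$ are $\xi_I\varphi_l$ and $\omega\xi_I\vartheta_l/\varphi_l+O(\sqrt\rho)$. Moreover,

$$
\delta=\delta^\circ+\frac{u}{c+v}=\delta^\circ+\frac uc-\frac{uv}{c^2}+o(\rho),\qquad uv=O(\rho).
$$

The constraint on $\delta^A$ holds by construction. For $l\in\Lambda$,

$$
|D_l\delta|\le(1-\varepsilon/3)L_\delta2^{-l\beta}+O(\sqrt\rho)\le L_\delta2^{-l\beta}.
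$$

For $l_\circ\le l<l_0$ we have $D_l\delta=O(\rho)$, and above $\Lambda$ it vanishes. The perturbation is polynomially small, so both priors are supported in $\mathcal P_T$ for large $T$.

Let $\tau^\circ=\int\delta^\circ$. By Haar orthogonality, for every choice of signs,

$$
\tau=\tau^\circ-\omega\Theta+o(\rho).\tag{8}
$$

### B.3 The likelihood ratio

Let $Q_\omega$ be the mixture law of the experiment. Put all covariates and the seed in $\mathcal F_0$. They have the same law under both priors, and $Z_t$ is $\mathcal F_{t-1}$-measurable. By Lemma 3, we may discard the event that some cell has more than $n_0$ units.

The priors are independent across cells, and the assignment rule cancels from the likelihood ratio. At every time, that ratio is therefore a product over cells of $\mathcal M_+/\mathcal M_-$, where

$$
\mathcal M_\omega=\mathbb E_\omega\prod_{i=1}^np_{x_i}(w_i)=(1+o(1))\prod_{i=1}^np^\circ(w_i)
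$$

is evaluated at the cell's observations so far. There are three cases.

- For $n=1$, both values equal $p^\circ(w_1)$.
- For $n=2$, the difference is $\mathcal M_+-\mathcal M_-=2\kappa(x_1,x_2)H(w_1,w_2)$, where $\kappa(x,x')=\sum_I\vartheta_l\psi_I(x)\psi_I(x')=O(\rho)$.
- For $3\le n\le n_0$, the difference is $O(\rho)$.

For the last case, expand the product using (7). Terms with exactly one $f_i$ factor have mean zero. Terms with at least two such factors, or with both an $e$ and an $f$ factor, are $O(\rho)$. The remaining terms involve only $e$ or only $f$. Their means do not depend on $\omega$, by symmetry of the signs.

Consequently $dQ_+/dQ_-=\prod_t(1+d_t)$ with martingale differences $d_t=O(\rho)$. First arrivals have $d_t=0$. Second arrivals have $d_t=2(1+o(1))\kappa\,h(W,W')$. By Lemma 3, later arrivals contribute $o_p(1)$ to $S$. Thus

$$
S=4(1+o(1))\sum_{j:B_j=1}\kappa_j^2\,J_H(W_j,Z_j')+o_p(1).
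$$

Here $W_j$ is the first response in cell $j$, $Z'_j$ is the second assignment, and $\kappa_j$ is $\kappa$ at their covariates. The $B_j$ now refer to all $T$ units.

### B.4 The information available to any design

We claim that

$$
\sum_{j:B_j=1}\kappa_j^2J_H(W_j,Z_j')\le\sum_{j:B_j=1}\kappa_j^2\,\mathcal I_{\mathfrak D}(H)+o_p(1).
$$

Given the past, a first response has law $p^\circ$ in its assigned arm.

- For adaptive designs, replace $J_H(W_j,Z_j')$ by $\max_{z'}J_H(W_j,z')$. By (5), its conditional mean at the first arrival is at most $\mathcal I_{\rm ad}(H)$.
- For response-blind designs, $Z'_j$ is $\mathcal F_0$-measurable, so the conditional mean is at most $\mathcal I_{\rm bl}(H)$.
- For a fixed policy, the variables $J_H(W_j,Z'_j)$ are independent given the covariates, with mean $\mathcal I_\pi(H)$.

In each case the centered sum has variance $O(\rho^4KP_2)=o(1)$, which proves the claim.

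For two uniform points in a cell, Haar orthogonality gives $\mathbb E\kappa^2=\sum_l\vartheta_l^22^{l_0-l}$. Lemma 3 and Chebyshev's inequality, applied conditionally on the cell labels, yield

$$
S\le4\cdot\frac{T^2}{2K}\sum_l\int c^4\theta_l^2\,\frac K{2^l}\cdot\frac2V+o_p(1)=4\sum_l\int\frac{\theta_l^2}{s_l^2}+o_p(1)\le4z_1^2+o_p(1).
$$

By (8) and Lemma 4, for large $T$,

$$
2\operatorname{Err}_T\big((1-\varepsilon)\Delta_T\big)\ge Q_+(\hat\tau\ge\tau^\circ)+Q_-(\hat\tau<\tau^\circ)\ge2\Phi(-z_1)-o(1).
$$

Since $z_1<z_*$, the theorem follows. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

Define the signed residual

$$
r(w)=(r_Y,r_A)^\top=(2z-1)\big((y,a)-\mathbb E[(Y,A)\mid Z=z]\big)^\top,
$$

and put $k_\eta(w,w')=r(w)^\top M_\eta r(w')$. Then $k_\eta\in\mathcal G$ with parameter $\eta$. Its $L_2(pp)$ norm on the block $\mathcal W_z\times\mathcal W_{z'}$ is $n_{zz'}(\eta)$.

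### C.1 Parts 1 and 2

By Lemma 1, symmetrizing a positive $q\in\mathcal Q_{\rm bl}$ leaves $V(q)$ unchanged. For symmetric $q$, the array $pp\,k_\eta/q$ is a symmetric element of $\mathcal N\otimes\mathcal N$. It is therefore orthogonal to $g-k_\eta$ whenever $g\in\mathcal G$ has parameter $\eta$. Pythagoras gives

$$
V(q)=2\min_\eta\sum_{z,z'}n_{zz'}(\eta)^2/q_{zz'}.
$$

Minimizing over $q$ by Cauchy–Schwarz proves part 2. The minimum over $\eta$ exists because $n_{11}(\eta)\to\infty$ as $|\eta|\to\infty$.

For independent coins, put $\Gamma=\Sigma_1/\pi+\Sigma_0/(1-\pi)$. The sum becomes

$$
\operatorname{tr}\big((M_\eta\Gamma)^2\big)=(\operatorname{tr}M_\eta\Gamma)^2-2\det(M_\eta\Gamma)=(\Gamma_{12}+\eta\Gamma_{22})^2+\tfrac12\det\Gamma.
$$

Minimizing over $\eta$ proves part 1.

### C.2 Part 3

Write $\Sigma_z=\pi_z^2\Sigma$ with $\pi_0,\pi_1>0$ and $\pi_0+\pi_1=1$. Then $\pi^*=\pi_1$ and $V_{\pi^*}=\det\Sigma$. Take

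$$
\eta=-\Sigma_{12}/\Sigma_{22},\qquad h=\frac{2k_\eta}{\pi_z\pi_{z'}\det\Sigma},\qquad H=pp\,h.
$$

The $(Y,A)$ moment matrix of $H$ is

$$
\frac{2\,\Sigma M_\eta\Sigma}{\det\Sigma}=\begin{pmatrix}-2\eta&1\\1&0\end{pmatrix},
$$

so $H\in\mathcal H$. The function $J_H(w,z')$ does not depend on $z'$, and has mean $2/\det\Sigma$ in each arm. Lemma 1 and (5) give $V_{\rm ad}\ge\det\Sigma=V_{\pi^*}$. The reverse inequality holds because $\mathcal Q_{\pi^*}\subset\mathcal Q_{\rm ad}$.

### C.3 Part 4

Suppose $V_{\rm ad}=V_{\rm bl}$. Fix the minimizing $\eta$ from part 2, and put $\bar n=\sum n_{zz'}$. Let $H$ minimize $\mathcal I_{\rm ad}$. Then $\mathcal I_{\rm bl}(H)\le\mathcal I_{\rm ad}(H)=\bar n^{-2}$, so every block norm $\|h\|_{zz'}$ is at most $1/\bar n$. Therefore

$$
1=\sum k_\eta H\le\sum_{z,z'}n_{zz'}\|h\|_{zz'}\le1.
$$

Equality forces $h=k_\eta/(\bar n\,n_{zz'})$ on every block with $n_{zz'}>0$. This includes both blocks with $z=1$, since $M_\eta\Sigma_1M_\eta\succ0$ and $\Sigma_{z'}\ne0$.

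In arm 1, the functions $J_H(\cdot,0)$ and $J_H(\cdot,1)$ thus both have mean $\bar n^{-2}$. By (5), their maximum has mean at most $\bar n^{-2}$. They must coincide on $\mathcal W_1$.

This says that the quadratic forms $\Sigma_0/n_{10}^2$ and $\Sigma_1/n_{11}^2$ agree at every vector $M_\eta r(w)$ with $w\in\mathcal W_1$. By the support condition, three of these vectors are pairwise nonparallel. Quadratic forms on $\mathbb R^2$ that agree in three directions are equal. So $\Sigma_0$ is proportional to $\Sigma_1$, a contradiction. ∎

### C.4 Corollary 1

Limits in this subsection are as $c\to0$. Let $\bar c=c(1-c)$. By the instrumental inequalities, the outcome laws given $Z=0$, given $Z=1$, and given $(Z,A)=(1,0)$ are within $O(c)$ in total variation, and $\delta$ is bounded. Hence $\pi^*\to1/2$ and

$$
\Sigma_0=\begin{pmatrix}\sigma^2+o(1)&0\\0&0\end{pmatrix},\qquad \Sigma_1=\begin{pmatrix}\sigma^2+o(1)&O(c)\\O(c)&\bar c\end{pmatrix}.
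$$

**The first three rows.** Part 1 gives $V_\pi\sim c\sigma^2/\{\pi^2(1-\pi)\}$, uniformly in $\pi$. This yields the first two rows. For the third, $n_{00}=0$, and $n_{01}^2=n_{10}^2\sim c\sigma^2/4$ do not depend on $\eta$. Also $\min_\eta n_{11}^2=\frac12\det\Sigma_1\sim c\sigma^2/2$. Part 2 gives the limit $2(1+1/\sqrt2)^2=3+2\sqrt2$.

**Adaptive upper bound.** Let $q$ be the stated rule with reversal probability $\varepsilon$, and put $\bar q(w,w')=q(w,w')+q(w',w)$. The kernel $g=2qk_0/\bar q$ has symmetric part $k_0$, so $g\in\mathcal G$. Symmetrizing the sum in (1) gives

$$
V_{\rm ad}\le4\sum pp\,k_0^2/\bar q.
$$

For fixed $\varepsilon$, pairs with no treated unit or two treated units contribute $O(c^2)$. Pairs with exactly one treated unit fall into four groups, according to their order and the partner's arm. Each group has $\sum pp\,k_0^2\sim c\sigma^2/4$.

Each group also has $\bar q\ge(1-\varepsilon)^2$. To see this, place the treated unit first if its partner is in arm 0, and second otherwise. Thus $\limsup V_{\rm ad}/(c\sigma^2)\le4/(1-\varepsilon)^2$ for every small $\varepsilon$.

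**Adaptive lower bound.** Put

$$
f(w)=(2z-1)(1-a)\big(y-\mathbb E[Y\mid Z=z,A=0]\big),\qquad v_z=\sum_{\mathcal W_z}pf^2\to\sigma^2.
$$

Take $h=(f\otimes r_A+r_A\otimes f)/B$, where $B=\bar c(v_0+v_1)$. Since $(pf)^A=0$, $(pf)^Y=v_0+v_1$ and $(pr_A)^A=\bar c$, we have $H=pp\,h\in\mathcal H$. Moreover,

$$
B^2J_H(w,0)=v_0r_A(w)^2,\qquad B^2J_H(w,1)=v_1r_A(w)^2+\bar cf(w)^2.
$$

By (5), $B^2\mathcal I_{\rm ad}(H)\le2\bar c\max(v_0,v_1)$. Lemma 1 gives $V_{\rm ad}\ge(4+o(1))c\sigma^2$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 2

Summing the bounds in Assumption 2 shows that, on an interval of level $l\ge l_\circ$, the essential oscillation of $\delta^A$ is at most $C2^{-l\alpha}$. Those of $\delta$ and $\delta^Y$ are at most $C2^{-l\beta}$.

### D.1 The increments

Averaging the ratio over the two halves of each interval gives

$$
\tau_{l+1}-\tau_l=-\int\frac{D_l\delta^A\,\big\{D_l\delta^Y-(\Pi_l\delta^Y/\Pi_l\delta^A)\,D_l\delta^A\big\}}{(\Pi_l\delta^A)^2-(D_l\delta^A)^2}.
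$$

Write $\delta^Y=c\delta+(\delta^A-c)\delta$. The second term has oscillation $O(2^{-l\beta}/\log T+2^{-l\alpha})$. Hence $D_l\delta^Y=cD_l\delta+o(2^{-l\beta})$, uniformly in $l\ge l_0$.

Put $\theta_l^P=-D_l\delta\,D_l\delta^A/c$, so that $|\theta_l^P|\le b_l$. Uniformly in $l\ge l_0$ and in $g\in\mathcal G$ with $|g|\le m$,

$$
\tau_{l+1}-\tau_l=\int\theta_l^P+o(2^{-l\gamma}),\qquad -\frac{g(D_lp,D_lp)}{c^2}=\theta_l^P+o(2^{-l\gamma}).\tag{9}
$$

Here $D_lp$ is $D_l$ applied to the true $x\mapsto p_x$. We used that $D_lp\in\mathcal N$, that $\eta$ is bounded, and that $(D_l\delta^A)^2=o(2^{-l\gamma})$.

### D.2 The burn-in estimator

Split the burn-in into folds $0,1,2,3$, each of size $n=T_0/4$. Multiplying $A_t$ and $Y_t$ by $2Z_t-1$ and dividing by the known assignment probability gives bounded variables with conditional means $\delta^A(X_t)$ and $\delta^Y(X_t)$. For any such variable $U_t$, its *level-$l$ histogram* on a fold is

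$$
x\mapsto\frac{2^l}n\sum_tU_t\,\mathbf 1\{X_t\text{ and }x\text{ share a level-}l\text{ interval}\}.
$$

This is unbiased for $\Pi_l\mathbb E[U\mid X]$.

On fold 0, form histograms $\hat\delta^A$ and $\hat\delta^Y$ with $2^l\asymp T^{1/(1+2\alpha)}$ and $2^l\asymp T^{1/(1+2\beta)}$ respectively. Put $\epsilon_s=T^{-s/(1+2s)}\log T$. By Bernstein's inequality and a union bound, their sup-norm errors are at most $\epsilon_\alpha$ and $\epsilon_\beta$ with probability tending to one. Condition on such a fold, and set

$$
\hat\delta=\frac{\hat\delta^Y}{\hat\delta^A},\qquad u=\frac{\delta^Y-\hat\delta\delta^A}{\hat\delta^A}=O(\epsilon_\beta),\qquad v=\frac{\delta^A}{\hat\delta^A}-1=O(\epsilon_\alpha).
$$

Choose $l_1$ with $2^{l_1}\asymp(2^{l_*}T)^{1/2}/\log T$. For large $T$ we have $T\le2^{l_1}\le2^{l_0}$, so the fold-0 fits are constant on level-$l_1$ intervals. Write $u_i=\Pi_{l_i}u$ and $v_i=\Pi_{l_i}v$ for $i=0,1$. Then

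$$
\tau_{l_0}=\int\Big(\hat\delta+\frac{u_0}{1+v_0}\Big).
$$

Both $u$ and $v$ are conditional means of bounded observable variables. Let $\hat u_i^{(k)},\hat v_i^{(k)}$ be their level-$l_i$ histograms on fold $k$, and define

$$
\tilde\tau=\int\Big(\hat\delta+\hat u_1^{(1)}-\hat u_0^{(1)}\hat v_0^{(2)}+\hat u_1^{(1)}\hat v_1^{(2)}\hat v_1^{(3)}\Big).\tag{10}
$$

**Variance.** Expand each histogram around its mean. A term with $k$ centered factors at level $l$ is an average of $n^k$ uncorrelated variables. Each is the fully centered version of a kernel that is at most $C2^{l(k-1)}$ in absolute value and vanishes unless its $k$ points share an interval. The term therefore has variance at most $C2^{l(k-1)}/n^k$. Hence

$$
\operatorname{Var}(\tilde\tau)\le C\Big(\frac1n+\frac{2^{l_0}}{n^2}+\frac{2^{2l_1}}{n^3}\Big)\le Cm^22^{-m}\rho^2+o(\rho^2).
$$

**Bias.** Independence of the folds gives

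$$
\tau_{l_0}-\mathbb E\tilde\tau=\int(u_0v_0^2-u_1v_1^2)+O(\epsilon_\beta\epsilon_\alpha^3).
$$

The differences $u_0-u_1$ and $v_0-v_1$ have mean zero on level-$l_1$ intervals. The integral therefore equals

$$
\int\big\{2v_1(u_0-u_1)(v_0-v_1)+u_0(v_0-v_1)^2\big\}=O\big(\epsilon_\alpha2^{-l_1\gamma}+\epsilon_\beta2^{-2l_1\alpha}\big).
$$

All three error terms are $o(\rho)$.

- For $\epsilon_\alpha2^{-l_1\gamma}$, use $2^{l_*}/T\asymp T^{(1-2\gamma)/(1+2\gamma)}$ and $\frac{\gamma(1-2\gamma)}{2(1+2\gamma)}<\frac\alpha{1+2\alpha}$.
- The term $\epsilon_\beta2^{-2l_1\alpha}$ is no larger, because $\epsilon_\beta T^{-(\alpha-\beta)}\le\epsilon_\alpha$.
- For $\epsilon_\beta\epsilon_\alpha^3$, use $\frac\beta{1+2\beta}+\frac{3\alpha}{1+2\alpha}>\frac{2\gamma}{1+2\gamma}$.

Chebyshev's inequality now gives

$$
P\big(|\tilde\tau-\tau_{l_0}|>\varepsilon\Delta_T/3\big)\le Cm^22^{-m}/\varepsilon^2+o(1).\tag{11}
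$$

### D.3 The pair statistic

Let $V_m$ be the value of (1) at $p^\circ$ under the restrictions $q\ge1/m$ and $|g|\le m$. Then $V_m\downarrow V:=V_{\mathfrak D}$ as $m\to\infty$. Since $\hat p\to p^\circ$ in probability and the restricted feasible set is compact, $\hat c\to c$ and $\hat V\to V_m$ in probability. The objective of the chosen $(q,g)$, evaluated at $p^\circ$, also tends to $V_m$.

Condition on the burn-in and on the cell labels of the remaining units. The pairs are then independent. Their covariates are uniform in their cells, and given those covariates the responses have law $q(w,w')p_X(w)p_{X'}(w')$.

Suppose $D_lp=\nu_I\psi_I$ on a level-$l$ interval $I$ inside the cell. Then $\mathbb E[\psi_I(X)p_X]=2^{l_0-l}\nu_I$. Combining this with (9), and using Haar orthogonality for the second moment, gives uniformly in $j$

$$
\mathbb EF_j=K\int_{\text{cell }j}\sum_{l\in\Lambda}\lambda_l\theta_l^P+o_p(\rho),\qquad \mathbb EF_j^2=\frac{V_m}{2c^4}\sum_{l\in\Lambda}\lambda_l^22^{l-l_0}+o_p(1).
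$$

By Lemma 3, the second term of (4) equals $\sum_\Lambda\int\lambda_l\theta_l^P+G+o_p(\rho)$. Here $G$ is a sum of conditionally independent centered terms, each $O(\rho^2)$. Its conditional variance is

$$
s_G^2=\frac{T^2}{N^2}\sum_{l\in\Lambda}\int\lambda_l^2s_l^2\,\frac{V_m}V+o_p(\rho^2).
$$

### D.4 Coverage

Telescoping (9) gives $\hat\tau-\tau=(\tilde\tau-\tau_{l_0})+G+\mathcal B$, where

$$
|\mathcal B|\le\sum_{l\in\Lambda}\int(1-\lambda_l)b_l+C2^{-m\gamma}\rho+o_p(\rho).
$$

The weights minimize (3). Compare them with the restriction to $\Lambda$ of the minimizer in (6), and use $N\ge(1-1/m)T$ and $V_m\downarrow V$. For large $m$, with probability tending to one,

$$
|\mathcal B|+z_*s_G\le(1+\varepsilon/3)\Delta_T.
$$

On this event, $\hat\tau-\tau>(1+\varepsilon)\Delta_T$ implies either the event in (11) or $G>z_*s_G+\varepsilon\Delta_T/3$. We may assume $\varepsilon\le1$, so that this threshold is at least $(1+\varepsilon/4)z_*s_G$.

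Apply the Berry–Esseen bound when $s_G\ge\rho^{3/2}$, and Chebyshev's inequality otherwise. This yields

$$
P\big(\hat\tau-\tau>(1+\varepsilon)\Delta_T\big)\le\Phi\big(-(1+\varepsilon/4)z_*\big)+Cm^22^{-m}/\varepsilon^2+o(1).
$$

For large $m$, the limit superior is below $\Phi(-z_*)$. The other tail is identical, which proves Theorem 3. ∎

### D.5 Corollary 2

Let $\lambda$ minimize (6) for $V$, and fix a stratum where $V>V'$. For a sufficiently large fixed $k$, we have $\lambda_{l_*-k}\ge1/2$ there. Otherwise that single bias term would exceed $\Delta_T(V)\le C\rho$.

Replacing $V$ by $V'$ therefore lowers the sum under the square root by at least a positive multiple of $\rho^2$. That sum is $O(\rho^2)$, so the objective falls by at least a positive multiple of $\rho$. Since $\Delta_T\asymp\rho$, the first claim follows.

Finally, (2) depends on $(T,V)$ only through $V/T^2$. The pairs $(\sqrt R\,T,RV')$ and $(T,V')$ thus give the same width. By the first claim, no smaller multiple of $T$ does. ∎

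## Appendix E. Limitations

The constants are exact for local dyadic Hölder classes around a piecewise constant reference law. We assume finitely many outcome values, a known covariate law and known smoothness parameters. Both bounds use $\alpha>\beta$, and we make no claim for $\alpha\le\beta$. The criterion is the width of a fixed-length equal-tailed interval, and we do not determine the constant for mean squared error. The results are asymptotic, and Corollary 1 takes $c\to0$ after $T\to\infty$. We report no simulations, so the size of the gain in moderate samples remains open.
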